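# Limits of Extragradient and Optimistic Gradient Beyond Monotonicity: the Case of Equal Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorbunov, Taylor, Horváth and Gidel proved last-iterate rates for Extragradient (EG) and Optimistic Gradient (OG) on unconstrained $L$-Lipschitz, $\rho$-negative comonotone equations. Their theorems use equal extrapolation and update stepsizes and require $\rho L\le 1/8$ for EG and $\rho L\le 5/62$ for OG. We determine how far these methods can go with equal stepsizes. With a constant stepsize, the exact ranges are $\rho L<0.13577\ldots$ for EG and $\rho L<\sqrt6/16$ for OG, and the $\mathcal O(1/N)$ last-iterate rate for the squared residual extends to them.

Under star-negative comonotonicity, the range of OG is unchanged, but that of EG shrinks to exactly $\rho L\le 1/8$. The obstruction is necessarily nonlinear. At $\rho L=1/8$ only one constant stepsize works, and its worst-case best-iterate rate is $\Theta(1/\sqrt N)$. For $\rho L>1/8$, no deterministic rule that selects bounded stepsizes from past observations gives EG a dimension-free convergence guarantee.

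## 1. Introduction

Smooth games and min-max problems lead to the equation

$$\text{find }x^*\in\mathbb R^d\text{ such that }F(x^*)=0. \tag{VIP}$$

Two standard methods for it are Extragradient (Korpelevich, 1976),

$$\widetilde x^k=x^k-\gamma F(x^k),\qquad x^{k+1}=x^k-\gamma F(\widetilde x^k), \tag{EG}$$

and Optimistic Gradient (Popov, 1980), which starts from $\widetilde x^0=x^0$:

$$\widetilde x^k=x^k-\gamma F(\widetilde x^{k-1}),\qquad x^{k+1}=x^k-\gamma F(\widetilde x^k). \tag{OG}$$

In this paper EG and OG always use the same stepsize in both half-steps, as in the last-iterate theorems of Gorbunov et al. (2023). Those authors ask whether their ranges of non-monotonicity extend to $\rho<1/(2L)$. For equal constant stepsizes we show that they do not, and we find the exact limits.

### 1.1. Preliminaries

Throughout, $\rho,L>0$, and $F$ is $L$-Lipschitz with a zero $x^*$. We call $F$ *$\rho$-negative comonotone* (NC) if

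$$\langle F(x)-F(y),x-y\rangle\ge-\rho\|F(x)-F(y)\|^2\qquad\text{for all }x,y.$$

It is *$\rho$-star-negative comonotone* (SNC, also called weak Minty) if this holds for $y=x^*$ and all $x$. All our counter-examples have a unique zero.

A stepsize $\gamma>0$ is *admissible* for a method and a class if $\liminf_k\|F(x^k)\|=0$ for every dimension, every operator in the class and every starting point. Rates refer to $\|F(x^k)\|^2$. We write

$$R_0=\|x^0-x^*\|,\qquad s=\gamma^2L^2,\qquad r=\rho/\gamma,\qquad\theta=1-2r .$$

In proofs about a constant stepsize, we move $x^*$ to $0$ and replace $F$ by $\gamma F$. The stepsize becomes $1$, the Lipschitz constant $\sqrt s$, and the comonotonicity parameter $r$. We then put $x_k=x^k$, $y_k=\widetilde x^k$, $g_k=F(x_k)$ and $h_k=F(y_k)$. We often use the identity

$$\|x-h\|^2=\|x\|^2-2\langle h,x-u\rangle-\|u\|^2+\|u-h\|^2. \tag{1}$$

### 1.2. Related Work

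**Equal stepsizes.** Last-iterate rates for monotone problems are due to Golowich et al. (2020), Gorbunov et al. (2022a,b) and Cai et al. (2022). Luo and Tran-Dinh (2022) treated NC operators, and Gorbunov et al. (2023) enlarged their ranges to those quoted in the abstract. These are sufficient conditions. At $\rho=0$, our condition for OG reduces to the known stability limit $\gamma L<1/\sqrt3$ (see Shehu, 2026).

**Two stepsizes and other methods.** A shorter update step tolerates more non-monotonicity (Diakonikolas et al., 2021; Pethick et al., 2022; Böhm, 2022). The preprint arXiv:2612.33860 gives the exact SNC ranges when two constant stepsizes are tuned freely: $\rho L<1/2$ for EG and $\rho L<1$ for OG. Double-loop methods also reach $\rho L<1$ (Alacaoglu et al., 2024). These ranges do not determine the ones for equal stepsizes.

**Counter-examples.** Those of Pethick et al. (2022) and Gorbunov et al. (2023) are linear, and we reuse their scaled rotations where these are sharp. Building cycles from roots of unity and then interpolating is an idea of Goujaud et al. (2023), who applied it to the heavy-ball method. Our adaptive lower bound uses a resisting oracle (Nemirovski and Yudin, 1983).

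### 1.3. Contributions

**Table 1.** Exact ranges for equal constant stepsizes.

| Method, class | $\gamma$ is admissible iff | Some $\gamma$ is admissible iff | Rate |
|---|---|---|---|
| EG, NC | $s(1+2r+4r^2)<1-2r$ | $\rho L<0.13577\ldots$ | last iterate, $\mathcal O(1/N)$ |
| EG, SNC | $2r(1+s)^2\le1-s$ | $\rho L\le1/8$ | best iterate, $\mathcal O(1/N)$ if strict, $\Theta(1/\sqrt N)$ at equality |
| OG, NC | $r<\frac12$ and $s(3-4r)<1-2r$ | $\rho L<\sqrt6/16\approx0.1531$ | last iterate, $\mathcal O(1/N)$ |
| OG, SNC | same | same | best iterate, $\mathcal O(1/N)$ |

⋄ **A barrier at $1/8$.** Under SNC, EG cannot pass $\rho L=1/8$, even with bounded stepsizes chosen deterministically from its history (Theorem 3.4). A constant stepsize attains this value.

⋄ **Nonlinear worst cases.** EG can cycle on an SNC operator at parameters for which it converges on every affine operator in the class. On the boundary of the admissible region, its rate changes exponent (Theorems 3.2 and 3.3).

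⋄ **Sharp last-iterate ranges.** We extend both last-iterate theorems of Gorbunov et al. (2023) to every admissible stepsize. OG tolerates a larger $\rho$ than EG, which reverses the order of the earlier sufficient conditions.

## 2. A Closer Look at Star-Negative Comonotonicity

Any finite Lipschitz data with nonzero values can be placed inside an SNC operator. It suffices to put the solution far away in one extra direction.

**Lemma 2.1.** *Let $Z\subset\mathbb R^n$ be finite and let $f:Z\to\mathbb R^n\setminus\{0\}$ be $\ell$-Lipschitz, with $0<\ell\le2$ and $\|u\|+\|f(u)\|/\ell\le B$ on $Z$. Put*

$$\psi(u)=-\langle f(u),u\rangle-\rho\|f(u)\|^2.$$

*There is $C=C(B,\rho)$ such that, for every $R\ge C$, some $\rho$-SNC operator $F$ on $\mathbb R^{n+1}$ is $\sqrt{\ell^2+C/R^2}$-Lipschitz, vanishes only at $0$, and satisfies*

$$F(u,t)=\big(f(u),\psi(u)/t\big)\qquad\text{for }u\in Z,\ t\ge R. \tag{2}$$

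*Proof.* Set $f=0$ on $\{\|u\|\ge B\}$, which keeps it $\ell$-Lipschitz. Kirszbraun's theorem says that a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same constant. Extend $f$ in this way. Then $f$ and $\psi$ are bounded, Lipschitz and supported in the ball of radius $B$. All constants below depend only on $B$ and $\rho$.

Let $F_0(u,t)=0$ for $t\le0$. For $t>0$ put $\sigma=\min\{t/R,1\}$ and

$$F_0(u,t)=\big(\sigma f(u/\sigma),\ \sigma^2\psi(u/\sigma)/t\big).$$

Because the supports are bounded, $\sigma f(u/\sigma)$ and $\sigma\psi(u/\sigma)$ are $O(1)$-Lipschitz in $\sigma$. So the first block of $F_0$ is $\ell$-Lipschitz in $u$ and $O(1/R)$-Lipschitz in $t$, and the second block is $O(1/R)$-Lipschitz. The squared Lipschitz constant of $F_0$ is therefore at most $\ell^2+O(R^{-2})$. For $x=(u,t)$ with $t>0$ we also have

$$\langle F_0(x),x\rangle=-\rho\|\sigma f(u/\sigma)\|^2\ge-\rho\|F_0(x)\|^2,\qquad\|F_0(x)\|=O(\|x\|/R).$$

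To remove the unwanted zeros, let $F(x)=F_0(x)+\varepsilon(x)x$, where

$$\varepsilon(x)=\frac{\min\{1,\operatorname{dist}(x,Z\times[R,\infty))\}}{R^2\max\{1,\|x\|\}}.$$

The added term is $2R^{-2}$-Lipschitz, and

$$\langle F(x),x\rangle+\rho\|F(x)\|^2\ge\varepsilon(x)\|x\|\big(\|x\|-2\rho\|F_0(x)\|\big).$$

For large $R$ the right side is nonnegative. It vanishes only at $0$ and on $Z\times[R,\infty)$. On the latter set (2) holds, so $F\ne0$ there too. ∎

## 3. Extragradient Method

Put $a_k=g_k-h_k$ and $b_k=h_k-g_{k+1}$. Since $x_k-y_k=g_k$ and $y_k-x_{k+1}=-a_k$, Lipschitzness gives

$$\|a_k\|^2\le s\|g_k\|^2,\qquad\|b_k\|^2\le s\|a_k\|^2. \tag{3}$$

Identity (1) and SNC at $y_k$ give

$$\|x_{k+1}\|^2\le\|x_k\|^2+2r\|h_k\|^2-\|g_k\|^2+\|a_k\|^2. \tag{4}$$

**Negative comonotone operators.** Here the argument of Gorbunov et al. (2022a, 2023), which shows that $\|F(x^k)\|$ is nonincreasing, can be made exact.

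**Theorem 3.1.** *Let $\kappa=1-2r-s(1+2r+4r^2)$. If $\kappa>0$ and $F$ is $\rho$-NC, then EG satisfies*

$$\|F(x^N)\|^2\le\frac{6R_0^2}{\gamma^2\theta\kappa(N+1)}.$$

*If $\kappa\le0$, then $\gamma$ is not admissible, even for linear NC operators on $\mathbb R^2$.*

*Proof.* NC at $(y_k,x_{k+1})$ gives $\langle a_k,b_k\rangle\le r\|b_k\|^2$. Combining NC at $(x_k,x_{k+1})$ with this inequality and (3), we get

$$\begin{aligned}\|g_k\|^2-\|g_{k+1}\|^2&\ge\|a_k\|^2-\|b_k\|^2-2r\|a_k+b_k\|^2\\&\ge\theta\|a_k\|^2-(1+2r+4r^2)\|b_k\|^2\ge\kappa\|a_k\|^2.\end{aligned}$$

If $\kappa>0$, then $\|g_k\|$ is nonincreasing and $\sum_k\|a_k\|^2\le sR_0^2/\kappa\le\theta R_0^2/\kappa$. Substituting $\|h_k\|^2\le(1+\theta/2)\|g_k\|^2+(1+2/\theta)\|a_k\|^2$ into (4) gives

$$\|x_{k+1}\|^2\le\|x_k\|^2-\tfrac\theta2\|g_k\|^2+\tfrac2\theta\|a_k\|^2.$$

Summing over $k\le N$ proves the bound.

If $\kappa\le0$, let $s'=\min\{s,1\}$ and choose $r'\in[0,r]$ with $1-2r'=s'(1+2r'+4r'^2)$. Then $r'<1/2$, so some $z\in\mathbb C$ has $|z|^2=s'$ and $\operatorname{Re}z=-r's'$. The operator $F(x)=zx$ on $\mathbb C$ belongs to the class. Each EG step multiplies $x$ by $1-z+z^2$, and

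$$|1-z+z^2|^2=1-s'\big(1-2r'-s'(1+2r'+4r'^2)\big)=1.\qquad∎$$

Since $\rho L=r\sqrt s$, an admissible stepsize exists exactly when

$$\rho L<\max_{0<u<1}\frac u2\sqrt{\frac{1-u}{1+u+u^2}}=0.13577\ldots$$

The maximizer solves $u^3+2u^2+2u=2$.

**Star-negative comonotone operators.** The admissible region for this larger class is different.

**Theorem 3.2.** *Let $F$ be $\rho$-SNC and let $\kappa_*=1-s-2r(1+s)^2$. If $\kappa_*>0$, then EG satisfies*

$$\sum_{k\ge0}\|F(x^k)\|^2\le\frac{R_0^2}{\gamma^2\kappa_*}.$$

*If $\kappa_*=0$, then $\frac1N\sum_{k=1}^N\|F(x^k)\|^2\le C(s)L^2R_0^2/\sqrt N$.*

*Proof.* Put $\lambda=1+s$ and $e_k=h_k-\lambda g_{k+1}$. Expanding the squares and using (3),

$$\|h_k\|^2=\lambda\|g_{k+1}\|^2+\tfrac\lambda s\|b_k\|^2-\tfrac1s\|e_k\|^2\le\lambda\|g_{k+1}\|^2+\lambda s\|g_k\|^2-\tfrac1s\|e_k\|^2.$$

With $V_k=\|x_k\|^2-2r\lambda\|g_k\|^2$, inequality (4) now gives

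$$V_{k+1}\le V_k-\kappa_*\|g_k\|^2-\tfrac{2r}s\|e_k\|^2.$$

If $\kappa_*\ge0$, then $2r\lambda s\le s(1-s)\le1/4$, so $V_k\ge\frac34\|x_k\|^2$. This proves the first claim. It also gives $\|x_k\|\le2R_0$ and $\sum_k\|e_k\|^2\le sR_0^2/(2r)$.

For the second claim, use SNC at $x_{k+1}$:

$$\|x_k\|^2-\|x_{k+1}\|^2=2\langle h_k,x_{k+1}\rangle+\|h_k\|^2\ge\lambda(\lambda-2r)\|g_{k+1}\|^2-12R_0\|e_k\|.$$

Sum over $k<N$ and apply Cauchy–Schwarz to $\sum_{k<N}\|e_k\|$. ∎

With $\ell=\gamma L$, the condition $\kappa_*\ge0$ reads $\rho L\le\ell(1-\ell^2)/(2(1+\ell^2)^2)$. The identity

$$(1+\ell^2)^2-4\ell(1-\ell^2)=(1-2\ell-\ell^2)^2 \tag{5}$$

shows that this bound is at most $1/8$, with equality only at $\ell=\sqrt2-1$. The next theorem shows that the condition and the slower boundary rate are both sharp.

**Theorem 3.3.** *There are $L$-Lipschitz, $\rho$-SNC operators on $\mathbb R^4$ with a unique zero and the following properties.*

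1. *If $\kappa_*<0$, there is one on which EG has a periodic orbit that avoids $x^*$.*
2. *If $\kappa_*=0$, then for every $N\ge1$ there is one, together with $x^0\ne x^*$, for which $\min_{k\le N}\|F(x^k)\|^2\ge c(s)L^2R_0^2/\sqrt N$, where $c(s)>0$.*

The proof is in Appendix A. The orbit follows a polygon whose vertices alternate between two parallel planes. An affine SNC operator is automatically NC. By Theorem 3.1, the example must therefore be nonlinear whenever $\kappa_*<0<\kappa$.

Stepsize schedules can accelerate EG on some min-max problems (Wu et al., 2026), so one might hope that they also enlarge the range of $\rho$. A *stepsize rule* chooses $\gamma_k$ deterministically from all points and operator values seen so far, including $F(x^k)$. Iteration $k$ uses $\gamma_k$ in both half-steps.

**Theorem 3.4.** *Let $\rho L>1/8$ and $M>0$. There is $c=c(\rho L,M)>0$ with the following property. For every $N$ and every stepsize rule with values in $(0,M/L]$, there are an $L$-Lipschitz, $\rho$-SNC operator on $\mathbb R^{N+2}$ with a unique zero, and a starting point $x^0\ne x^*$, such that EG satisfies*

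$$\|x^0-x^*\|<\|x^1-x^*\|<\dots<\|x^N-x^*\|,\qquad\min_{k\le N}\|F(x^k)\|\ge cLR_0.$$

The proof is in Appendix B. The constant $c$ depends on neither $N$ nor the rule.

## 4. Optimistic Gradient Method

For OG, one condition governs both classes:

$$r<\tfrac12\qquad\text{and}\qquad s(3-4r)<1-2r. \tag{6}$$

Equivalently, $s<1/3$ and $\nu:=s/(1-2s)<\theta$.

**Theorem 4.1.** *Assume (6). If $F$ is $\rho$-SNC, then OG satisfies*

$$\sum_{k\ge0}\|F(x^k)\|^2\le\frac{8R_0^2}{\gamma^2(\theta-\nu)}.$$

*If $F$ is $\rho$-NC, then also $\|F(x^N)\|^2\le C(r,s)R_0^2/(\gamma^2N)$ for all $N\ge1$.*

*Proof of the first claim.* Put $h_{-1}=0$ and $d_k=h_k-h_{k-1}$. Then $x_{k+1}=y_k-d_k$ and $y_{k+1}-y_k=-(h_k+d_k)$. Define

$$V_k=\|x_{k+1}\|^2+\nu\|h_k+d_k\|^2-2(r+\nu)\|h_k\|^2.$$

Identity (1), SNC at $y_k$ and the parallelogram law give

$$V_k\le\|x_k\|^2-(1+\nu)\|h_{k-1}\|^2+(1+2\nu)\|d_k\|^2.$$

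Since $(1+2\nu)s=\nu$, we get $V_0\le2R_0^2$. For $k\ge1$ we have $\|d_k\|^2\le s\|h_{k-1}+d_{k-1}\|^2$, and so

$$V_k\le V_{k-1}-(\theta-\nu)\|h_{k-1}\|^2.$$

Lipschitzness and SNC also give $\|y_k+h_k\|^2\ge(1/s+\theta)\|h_k\|^2$. Hence

$$V_k\ge\frac\nu{1+\nu}\|y_k+h_k\|^2-2(r+\nu)\|h_k\|^2\ge\frac{(\theta-\nu)(1+2\nu)}{1+\nu}\|h_k\|^2\ge0.$$

It follows that

$$\sum_k\|h_k\|^2\le\frac{2R_0^2}{\theta-\nu}. \tag{7}$$

The claim follows from $\|g_k\|\le\|h_k\|+\|h_{k-1}\|$. ∎

The last-iterate claim is proved in Appendix C.

**Theorem 4.2.** *If (6) fails, then $\gamma$ is not admissible for OG, even for linear NC operators on $\mathbb R^2$.*

*Proof.* Let $s'=\min\{s,1/3\}$ and $q=s'/(1-2s')$, so that $\theta\le q\le1$. Choose $\mu\in\mathbb C$ with $|\mu|=1$ and $|1-\mu|^2=q$, and set $z=\mu(1-\mu)/(2\mu-1)$. Then $|z|^2=s'$ and $\operatorname{Re}(1/z)=(q-1)/2\ge-r$, so $F(x)=zx$ belongs to the class.

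OG gives $y_{k+1}=(1-2z)y_k+zy_{k-1}$ with $y_{-1}=0$. The characteristic roots are $\mu$ and $\mu'=-z/\mu$, and $|\mu'|<1$. Thus $y_k=x_0(\mu^{k+1}-\mu'^{\,k+1})/(\mu-\mu')$, whose modulus has a positive limit if $x_0\ne0$. Since $x_k=y_k+zy_{k-1}$ and $|z|<1$, we get $\liminf_k|x_k|>0$. ∎

On $(0,1/2)$, the function $r^2(1-2r)/(3-4r)$ is largest at $r=3/8$. Hence (6) can be met exactly when $\rho L<\sqrt6/16$, and $\gamma=1/(\sqrt6L)$ works on that whole range.

## 5. Discussion

With equal constant stepsizes, the constant $1/8$ of Gorbunov et al. (2023) can be raised by less than 9%, while $5/62$ can be almost doubled. Any improvement for EG has to use comonotonicity between two non-solutions, because under SNC the value $1/8$ is exact.

Theorem 3.4 does not cover randomized rules, unbounded stepsizes or line searches that make extra evaluations. We also leave open whether varying stepsizes enlarge the range of OG, or that of EG under NC.

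## References

- Alacaoglu, Kim, Wright (2024). Revisiting inexact fixed-point iterations for min-max problems. arXiv:2402.05071.
- Böhm (2022). Solving nonconvex-nonconcave min-max problems exhibiting weak Minty solutions. arXiv:2201.12247.
- Cai, Oikonomou, Zheng (2022). Tight last-iterate convergence of the extragradient method for constrained monotone variational inequalities. arXiv:2204.09228.
- Diakonikolas, Daskalakis, Jordan (2021). Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS.
- *Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs* (2026). arXiv:2612.33860, Supplementary Text S1.
- Golowich, Pattathil, Daskalakis, Ozdaglar (2020). Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT.
- Gorbunov, Loizou, Gidel (2022a). Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261.
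- Gorbunov, Taylor, Gidel (2022b). Last-iterate convergence of optimistic gradient method for monotone variational inequalities. arXiv:2205.08446.
- Gorbunov, Taylor, Horváth, Gidel (2023). Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity. ICML, arXiv:2210.13831; slides, PEP Talks 2023.
- Goujaud, Taylor, Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. Preprint.
- Kirszbraun (1934). Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. 22.
- Korpelevich (1976). The extragradient method for finding saddle points and other problems. Matecon 12.
- Luo, Tran-Dinh (2022). Last-iterate convergence rates and randomized block-coordinate variant of extragradient-type methods for co-monotone equations. Preprint.
- Megretski, Rantzer (1997). System analysis via integral quadratic constraints. IEEE Trans. Automat. Control 42.
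- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Pethick, Latafat, Patrinos, Fercoq, Cevher (2022). Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. ICLR.
- Popov (1980). A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes 28.
- Shehu (2026). The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373.
- Wu, Zheng, Cai, Luo (2026). Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764.

## A. Proof of Theorem 3.3

For $s\in(0,1)$ write $\lambda=1+s$, $q_*=s(1-s)/\lambda$ and $r_*(s)=(1-s)/(2\lambda^2)$.

**Lemma A.1.** *Let $m$ be even with $|1-e^{2\pi i/m}|^2\le q_*$. There are $m$-periodic sequences $x_k,y_k$ in $\mathbb R^3$, bounded in terms of $m$ alone, and a $\sqrt s$-Lipschitz map $f$ on these points, such that*

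$$y_k=x_k-f(x_k),\qquad x_{k+1}=x_k-f(y_k),$$
$$\|f(x_k)\|=1,\qquad\|f(y_k)\|=\lambda,\qquad\langle f(y_k),y_k\rangle=-r_*(s)\lambda^2.$$

*Proof.* For $|\mu|=1$ and $q=|1-\mu|^2>0$, consider the scalar sequences

$$g_k=\mu^k,\qquad h_k=\lambda\mu^{k+1},\qquad x_k=\frac{h_k}{1-\mu},\qquad y_k=x_k-g_k.$$

They satisfy $x_{k+1}=x_k-h_k$ and

$$|x_k|^2=\lambda^2/q,\qquad|y_k|^2=\lambda^2/q+1+\lambda,\qquad|g_k-h_k|^2=s^2+\lambda q.$$

Take $\mu_1=e^{i\varphi}$ with $\varphi=2\pi/m$, and $\mu_2=-1$. Their values of $q$ are $q_1\le q_*$ and $4$. Choose $w\in[0,1)$ with $(1-w)q_1+4w=q_*$. Form sequences in $\mathbb C\times\mathbb R$ by multiplying the two scalar versions by $\sqrt{1-w}$ and $\sqrt w$, respectively. Set $f(x_k)=g_k$ and $f(y_k)=h_k$.

Then $\|g_k\|=1$, $\|h_k\|=\lambda$, $\|g_k-h_k\|^2=s$, and $\|x_k\|$ is constant. Identity (1) gives $\langle h_k,y_k\rangle=-(1-s)/2$, as required.

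It remains to show that the slack $s\|P-Q\|^2-\|f(P)-f(Q)\|^2$ is nonnegative for every pair of points. This also shows that $f$ is well defined. The slack is the weighted average of two scalar slacks, and for each type of pair it depends only on the difference of the indices.

*Pairs $(x_j,x_0)$ and $(y_j,y_0)$.* In both cases the scalar slack is $(s\lambda^2-q)|\mu^j-1|^2/q$. For even $j$ it is nonnegative at $\mu_1$ and zero at $\mu_2$. For odd $j$ we have $|\mu_1^j-1|^2\ge q_1$, so the average is at least $s\lambda^2-q_*>0$.

*Pairs $(x_j,y_0)$.* The scalar slack $S_j$ is $2s\lambda^2/q-2$ plus the real part of a multiple of $\mu^j$. Thus

$$S_{j+1}+S_{j-1}=(2-q)S_j+2(s\lambda^2-q),\qquad S_0=\lambda(q_*-q),\qquad S_1=-sS_0.$$

The averaged slack vanishes at $j=0$ and $j=1$, and the contribution of $\mu_2$ depends only on the parity of $j$. It therefore suffices to prove, at $\mu_1$, that $S_j\ge S_0$ for even $j$ and $S_j\ge S_1$ for odd $j$. The recurrence gives

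$$\begin{aligned}S_{-1}-S_1&=(2-q_1)S_0-2S_1+2(s\lambda^2-q_1)>0,\\S_2-S_0&=2(s\lambda^2-q_*)-s(q_*-q_1)\big(2+(2-q_1)\lambda\big)\ge2\lambda^2(s-q_*)>0.\end{aligned}$$

Write $S_j=A-A'\cos(j\varphi-\varphi_0)$ with $A'\ge0$. The two differences equal $2A'\sin\varphi\sin\varphi_0$ and $2A'\sin\varphi\sin(\varphi-\varphi_0)$. Hence $\varphi_0\in(0,\varphi)$ modulo $2\pi$. The even multiple of $\varphi$ nearest to $\varphi_0$ is then $0$, and the nearest odd multiple is $\varphi$. This gives both inequalities. ∎

*Proof of Theorem 3.3.* Suppose $\kappa_*<0$. Choose $0<s'<\min\{s,1\}$ with $r':=r_*(s')\le r$. Apply Lemma 2.1, with parameter $r'$, to the data of Lemma A.1 for $s'$. For large $R$ the resulting operator is $\sqrt s$-Lipschitz and $r$-SNC. Moreover, $\psi(y_k)=0$.

Start EG at $(x_0,3R)$. By (2), extrapolation changes the last coordinate by $O(1/R)$, and the update leaves it at $3R$. The iterates are therefore $(x_k,3R)$, which form a periodic orbit.

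Now suppose $\kappa_*=0$, that is, $r=r_*(s)$. One $m$ and one $B$ serve for all $s'\in[s/2,s]$. Let $C=C(B,r)$ be the constant of Lemma 2.1. For large $R$, apply that lemma with parameter $r$ to the data for $s'=s-C/R^2$. The operator is $\sqrt s$-Lipschitz, and

$$\psi(y_k)=\big(r_*(s')-r\big)(1+s')^2=O(R^{-2}).$$

Start at $(x_0,3R)$. As long as the last coordinate is at least $2R$, formula (2) applies in both half-steps, and this coordinate drops by $O(R^{-3})$ per iteration. Take $R=C'N^{1/4}$ with $C'=C'(s)$ large. Then the operator value has norm at least $1$ at every iterate up to $N$, while $R_0\le4R$. Undoing the normalization gives the claim. ∎

## B. Proof of Theorem 3.4

Rescale the operator so that $\rho>1/8$ and $L>1$. Then $\gamma_k\le M$. Call step $k$ *long* if $\gamma_k>1/4$ and *short* otherwise. Put $s_k=\min\{\gamma_k^2,1\}$ for long steps and $s_k=0$ for short ones, and let

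$$\lambda_k=1+s_k,\qquad q_k=s_k(1-s_k)/\lambda_k,\qquad c_k=1-q_k/2.$$

Then $q_k\le\min\{\gamma_k^2,\gamma_k/2\}$ and $\lambda_kc_k\ge1$. By (5),

$$\gamma_k(1-s_k)\le\lambda_k^2/4. \tag{8}$$

We first build a Lipschitz trajectory for these stepsizes, then confine it to a bounded set, and finally apply Lemma 2.1.

### B.1. An unbounded trajectory

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Starting from $x_0=0$ and $g_0=e_0$, define

$$g_{k+1}=c_kg_k+\sqrt{1-c_k^2}\,e_{k+1},\quad h_k=\lambda_kg_{k+1},\quad y_k=x_k-\gamma_kg_k,\quad x_{k+1}=x_k-\gamma_kh_k.$$

The $g_k$ are unit vectors with nonnegative coordinates. They satisfy $\langle g_i,g_j\rangle=\prod_{i\le k<j}c_k$ for $i\le j$, and $\|g_k-h_k\|^2=s_k$.

Every pair of points can be written as $P\in\{x_i,y_{i-1}\}$ and $Q\in\{x_j,y_j\}$ with $i\le j$. We say that the pair *involves* steps $i,\dots,j-1$, together with step $i-1$ if $P=y_{i-1}$ and step $j$ if $Q=y_j$.

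**Lemma B.1.** *The map $x_k\mapsto g_k$, $y_k\mapsto h_k$ is $1$-Lipschitz. A pair that involves a long step has $\|P-Q\|\ge1/16$.*

*Proof.* Let $\sigma=s_{i-1}$ if $P=y_{i-1}$ and $\sigma=0$ otherwise. Let $\sigma'=s_j$ if $Q=y_j$ and $\sigma'=0$ otherwise. Write $P-Q=a+D+b$, where

$$a=P-x_i,\qquad D=\sum_{i\le k<j}\gamma_k\lambda_kg_{k+1},\qquad b=x_j-Q.$$

Put $\Sigma=\|g_i-g_j\|^2=2(1-\prod_{i\le k<j}c_k)$. We have $\|a\|^2\ge\sigma^2$, $\|b\|^2\ge\sigma'$ and $\|D\|^2\ge\sum_{i\le k<j}\gamma_k^2\ge\Sigma$.

Since $\gamma_k\lambda_kc_k\ge4(1-c_k)$, telescoping the products gives $\langle D,g_i\rangle\ge2\Sigma$ and $\langle D,g_j\rangle\ge2\Sigma$. If $P=y_{i-1}$, then for $l\ge i$,

$$\langle a,g_l\rangle=\gamma_{i-1}(\lambda_{i-1}-c_{i-1})\langle g_i,g_l\rangle\ge\tfrac\sigma4\langle g_i,g_l\rangle.$$

Consequently $2\langle a,D\rangle\ge\sigma\Sigma$, $2\langle b,D\rangle\ge2\sigma'\Sigma$ and $\langle a,b\rangle\ge0$. A long step makes one of $\|a\|,\|D\|,\|b\|$ at least $1/16$, which proves the second claim. We also obtain

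$$\|P-Q\|^2\ge\sigma^2+\sigma'+(1+\sigma+2\sigma')\Sigma.$$

The squared distance between the assigned values is at most

$$(\sigma-\sigma')^2+(1+\sigma)\sigma'(1-\sigma')+(1+\sigma)(1+\sigma')\Sigma.$$

This is no larger than the previous bound, because $\sigma,\sigma'\in[0,1]$. ∎

### B.2. Confining the trajectory

Fix a Lipschitz function $\phi\ge0$ supported in $[0,1]$ with $\int\phi^2=1$. Let $\delta>0$ be small, put $\tau_k=\sum_{l<k}\gamma_l$, and define

$$G_k=\phi(\,\cdot-\delta\tau_k)\,g_k\in L^2(\mathbb R;\ell^2).$$

These are unit vectors with nonnegative entries, and $G_k\perp G_l$ when $|\tau_k-\tau_l|\ge1/\delta$. Starting from $X_0=0$ and $U_0=G_0$, set

$$U_{k+1}=\frac{G_{k+1}+\delta^3X_k}{\|G_{k+1}+\delta^3X_k\|},\qquad Y_k=X_k-\gamma_kU_k,\qquad X_{k+1}=X_k-\gamma_k\lambda_kU_{k+1}.$$

Assign $f(X_k)=U_k$ and $f(Y_k)=\lambda_kU_{k+1}$. Constants in this subsection depend only on $M$.

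**Lemma B.2.** *For small $\delta$, we have $\|X_k\|\le3\delta^{-2}$ and $\|f(X_k)-f(Y_k)\|^2=s_k+O(\delta)$, and $f$ is $(1+O(\delta))$-Lipschitz.*

*Proof.* Put $\omega_l=\gamma_l\lambda_l/\|G_{l+1}+\delta^3X_l\|$, so that

$$X_{l+1}=(1-\delta^3\omega_l)X_l-\omega_lG_{l+1}. \tag{9}$$

Suppose the bound on $X_l$ holds for $l\le k$. Then $\gamma_l/2\le\omega_l\le4\gamma_l$. Unrolling (9) and using orthogonality gives $|\langle X_k,G_{k+1}\rangle|\le4(1/\delta+M)$. Hence

$$\|X_{k+1}\|^2\le(1-\delta^3\omega_k)\|X_k\|^2+9\omega_k/\delta\le9\delta^{-4}.$$

This proves the first claim. It also gives $\|U_k-G_k\|=O(\delta)$, and hence the second.

Since $X_k-X_{k-1}$ is parallel to $U_k$, the vector $U_k$ is also the normalization of $G_k+\delta^3X_k$. Therefore

$$\|U_{k+1}-U_k\|=O(\|G_{k+1}-G_k\|)=O(\delta\gamma_k)\quad\text{for a short step }k. \tag{10}$$

Now take $P\in\{X_i,Y_{i-1}\}$ and $Q\in\{X_j,Y_j\}$ with $i\le j$, and let $T=\tau_j-\tau_i$.

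*Distant pairs.* Any interval $I$ of steps satisfies

$$\Big\|\sum_{k\in I}\omega_kG_{k+1}\Big\|^2\ge c\sum_{k\in I}\gamma_k-1 \tag{11}$$

for some $c>0$. To see this, make each long step a block. Cut each run of short steps into blocks of total length in $[1/4,1/2]$, discarding less than $1/4$ per run. There are at least $(\sum_I\gamma_k-1/4)/(M+1)$ blocks. Each contributes a vector of norm at least $1/16$, and all inner products are nonnegative. This proves (11).

If $T\le3/\delta$, then (9) gives $X_i-X_j=\sum_{i\le k<j}\omega_kG_{k+1}+O(1)$, and (11) applies.

If $T>3/\delta$, choose $i'\ge i$ with $\tau_j-\tau_{i'}\in[2/\delta,3/\delta]$, and restrict all functions to $(\delta\tau_{i'}+1,\infty)$. The restriction sends $X_i$ and $X_{i'}$ to zero. It leaves $G_{k+1}$ unchanged on a final interval of steps of total length at least $1/\delta$. Apply the preceding expansion to $X_{i'}-X_j$, drop the other nonnegative terms, and use (11).

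In both cases $\|P-Q\|\ge c'\sqrt{\min\{T,1/\delta\}}-O(1)$ with $c'>0$. So there is $T_0=T_0(M)$ such that, for small $\delta$ and $T\ge T_0$,

$$\|P-Q\|\ge4\ge\|f(P)-f(Q)\|.$$

*Pairs with $T<T_0$ that involve a long step.* Every relevant $U_k$ is within $O(\delta)$ of $\phi(\cdot-\delta\tau_i)g_k$. Thus $\|P-Q\|$ and $\|f(P)-f(Q)\|$ are within $O(\delta)$ of their counterparts in Lemma B.1. By both claims of that lemma, $\|f(P)-f(Q)\|\le(1+O(\delta))\|P-Q\|$.

*Pairs with $T<T_0$ that involve only short steps.* Here $f(P)=U_i$ and $f(Q)=U_{j'}$, where $j'=j$ if $Q=X_j$ and $j'=j+1$ otherwise. Let $T'=\tau_{j'}-\tau_i$. By (10),

$$\|f(P)-f(Q)\|=O(\delta T'),\qquad\langle X_i-Q,U_i\rangle\ge T'/2.$$

If $P=Y_{i-1}$, then $\langle P-X_i,U_i\rangle=\gamma_{i-1}(1-\langle U_{i-1},U_i\rangle)\ge0$. So in either case $\|P-Q\|\ge T'/2$, which suffices. ∎

### B.3. The resisting oracle

Start EG at $x^0=(0,3R)$ and answer its queries by (2), using the map $f$ of B.2. This can be done online, because $f(X_k)$ depends only on $\gamma_0,\dots,\gamma_{k-1}$, and $f(Y_k)$ only on $\gamma_0,\dots,\gamma_k$. All data for $N$ steps lie in the span of $U_0,\dots,U_N$. Successive Gram–Schmidt steps identify this span with a subspace of $\mathbb R^{N+1}$.

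The iterates have the form $x^k=(X_k,t_k)$ and $\widetilde x^k=(Y_k,\widetilde t_k)$. Suppose $t_k\ge2R$. Since $\psi$ is bounded independently of $R$ and $N$, for large $R$ we have $\widetilde t_k\ge R$ and $t_{k+1}>0$. Formula (2) gives $\langle F(\widetilde x^k),\widetilde x^k\rangle=-\rho\lambda_k^2$. By (1), Lemma B.2 and (8),

$$\begin{aligned}\|x^{k+1}\|^2-\|x^k\|^2&\ge2\rho\gamma_k\lambda_k^2-\gamma_k^2\big(1-s_k+C_1\delta+C_2R^{-2}\big)\\&\ge\gamma_k\big(2\rho-\tfrac14-MC_1\delta-MC_2R^{-2}\big),\end{aligned}$$

where $C_1=C_1(M)$ and $C_2=C_2(M,\rho,\delta)$. Choose $\delta$ small and then $R$ large, so that the last bracket is positive. Inductively, $\|x^k\|$ increases and $t_{k+1}^2\ge9R^2-9\delta^{-4}\ge4R^2$.

We may also take $\delta$ so small that $f$ is $\ell$-Lipschitz with $1\le\ell<\min\{L,2\}$. Apply Lemma 2.1 with $B=3\delta^{-2}+M+2$. For large $R$, it gives an $L$-Lipschitz, $\rho$-SNC operator that agrees with all the answers.

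Neither $\delta$ nor $R$ depends on $N$ or on the rule, so both can be fixed in advance. Finally, $\|F(x^k)\|\ge\|U_k\|=1=R_0/(3R)$. ∎

## C. Proof of the Last-Iterate Bound in Theorem 4.1

Like Gorbunov et al. (2022b), we apply the assumptions at points that OG never queries. We choose these points by a frequency-domain computation, in the style of Megretski and Rantzer (1997). Constants depend only on $r$ and $s$.

Let $E_j=\|h_{j-1}\|^2+\|h_j\|^2$. The main step is to show that

$$\sum_{k\ge j}\|d_k\|^2\le CE_j\qquad\text{for all }j\ge0. \tag{12}$$

**Choice of a filter.** Fix $\beta$ with $1/(2\theta)<\beta<1/(2\nu)$. For $\omega\in(0,2\pi)$ put

$$\zeta=1-e^{-i\omega},\qquad q=|\zeta|^2,\qquad w=\zeta-1/\zeta,\qquad\Lambda=\beta-rq,\qquad K=4\Lambda\beta s+q^2.$$

Then $\operatorname{Re}w=(q-1)/2$ and $q|w|^2=1+2q$. Also $\Lambda\ge\beta-4r>(1-2\theta)^2/(2\theta)\ge0$, so $\Lambda$ and $K$ are bounded away from zero. Consider the following quadratic function of $p\in\mathbb C$:

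$$\Phi(p)=q(\operatorname{Re}w+r+\operatorname{Re}p)+\beta s|p|^2+\frac{q^2|w+2r+p|^2}{4\Lambda}.$$

Completing the square, with $p_0=-(2\beta+qw)/K$, gives

$$\Phi(p)=\frac K{4\Lambda}|p-qp_0|^2-\frac{q\beta}K\Big[s(2\beta\theta-1)+q(1-2s-2\beta s)\Big].$$

Both coefficients in the bracket are positive by the choice of $\beta$. Since $qw=q\zeta-\bar\zeta$, the function $p_0$ extends continuously to the circle, and $p_0(-\omega)=\overline{p_0(\omega)}$. Approximate it uniformly by a trigonometric polynomial $p_1=\sum_n\alpha_ne^{in\omega}$ with real $\alpha_n$. For a close enough approximation, $p=qp_1$ satisfies $\Phi(p)\le-cq$ for all $\omega$, with $c>0$.

**Proof of (12).** Define $u_k=h_k$ for $k\ge j-1$ and $u_k=0$ for all other integers $k$. This sequence is square-summable by (7). Let $\xi$ be the sequence with Fourier transform $\hat\xi=p\hat u$, where $\hat u(\omega)=\sum_ku_ke^{-ik\omega}$. Put

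$$v_k=F(y_k+\xi_k)-h_k\quad(k\ge j),\qquad v_k=0\quad(k<j).$$

Then $\|v_k\|^2\le s\|\xi_k\|^2$ for all $k$. With $\Delta$ the backward difference, define

$$A_k=\big\langle\Delta(u+v)_k,\ \Delta^2u_k-u_k+\Delta\xi_k\big\rangle+r\|\Delta(u+v)_k\|^2.$$

For $k\ge j+1$, the OG recursion gives $\Delta y_k=\Delta^2u_k-u_k$. So $A_k\ge0$, by NC at the points $y_k+\xi_k$ and $y_{k-1}+\xi_{k-1}$. For $k\le j-2$ we have $A_k=0$.

The two remaining terms are bounded in terms of $h_{j-1},\dots,h_{j+n}$, where $n$ is the degree of $p$. Lipschitzness gives $E_{k+1}\le CE_k$, so both terms are at least $-CE_j$. Hence

$$\mathcal Q:=\sum_{k\in\mathbb Z}\Big(A_k+\beta\big(s\|\xi_k\|^2-\|v_k\|^2\big)\Big)\ge-CE_j.$$

By Parseval's identity, $\mathcal Q$ is the mean over $\omega$ of

$$\big[q(\operatorname{Re}w+r+\operatorname{Re}p)+\beta s|p|^2\big]\|\hat u\|^2+q\operatorname{Re}\langle\hat v,(w+2r+p)\hat u\rangle-\Lambda\|\hat v\|^2.$$

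Maximizing over $\hat v$ bounds this expression by $\Phi(p)\|\hat u\|^2\le-cq\|\hat u\|^2$. Thus $\mathcal Q\le-c\sum_k\|\Delta u_k\|^2$, which proves (12).

**Conclusion.** NC at $(x_k,x_{k+1})$ gives

$$\|g_{k+1}\|^2\le\|g_k\|^2+\|g_{k+1}-h_k\|^2+2r\|g_{k+1}-g_k\|^2.$$

By Lipschitzness, $\|g_{k+1}-h_k\|\le\|d_k\|$. Hence $\|g_{k+1}-g_k\|\le2\|d_k\|+\|d_{k-1}\|$ for $k\ge1$, and $\|g_{j+1}\|^2\le CE_j$. Summing over $j<k<N$ and using (12), we obtain $\|g_N\|^2\le CE_j$ for every $0\le j<N$. Averaging over $j$ and applying (7) gives $\|g_N\|^2\le CR_0^2/N$. ∎
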